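# The Optimal Privacy Constant for Deep Learning with Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Dong, Long, and Su showed that $T$ steps of noisy SGD with sampling probability $p$ and noise scale $\sigma$ are asymptotically $\mu$-Gaussian differentially private, where $\mu^2=p^2T(e^{1/\sigma^2}-1)$. We ask how far the factor $e^{1/\sigma^2}-1$ can be lowered by replacing the Gaussian mechanism. We allow any mechanism that is unbiased and has covariance at most $\sigma^2I$ on batches of up to $B$ gradients. In high dimension, the best factor $\chi_\star^2$ satisfies

$$\log(1+\chi_\star^2)=\frac1{\sigma^2}-\frac{\big(1/\sigma-\sqrt{2\log B}\big)_+^2}{4(1-2^{-B})}+O\Big(\frac{\sqrt{\log(1/\sigma)}}{\sigma}\Big)$$

as $\sigma\to0$, uniformly in $B$. There is a sharp threshold at $\sqrt{2\log B}=1/\sigma$. Above it, the Gaussian mechanism is optimal up to a factor $1+o(1)$. Below it, a rejection sampler achieves the same privacy with less variance, and the optimal saving reaches one quarter when $B$ grows slowly. The lower bounds permit arbitrary data-dependent noise. For that class, the Hammersley–Chapman–Robbins inequality gives only $1/\sigma^2$.

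## 1 Introduction

Private training of a neural network repeats one operation many times: sample a batch, clip its gradients, and release a noisy sum [1]. Bu, Dong, Long, and Su [7] analyzed this procedure using $f$-differential privacy [10]. In the regime where $p\sqrt T$ converges, they obtained the Gaussian differential privacy (GDP) parameter

$$\mu=p\sqrt{T\,(e^{1/\sigma^2}-1)}.\tag{1}$$

They then used this formula to train with less noise than the moments accountant requires.

Their central limit theorem is not restricted to Gaussian noise. If the sum is released by a mechanism with trade-off function $f$, the factor $e^{1/\sigma^2}-1$ becomes a divergence $\chi^2(f)$. The room for improving (1) within this framework is therefore measured by one number: the least $\chi^2(f)$ among mechanisms as accurate as the Gaussian one. The classical variance bound for unbiased estimators shows that it is at least $1/\sigma^2$. This leaves an exponential gap when the noise is small.

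We determine the exponent of this number for every batch size. The results are as follows.

**The exponential is necessary.** At every noise scale, every high-dimensional mechanism has a factor of at least $e^{3/(4\sigma^2)}-1$, up to explicit corrections that vanish with the dimension and the batch size. See Section 3.2.

**The Gaussian mechanism can be beaten.** With a suitable probability, one redraws the noise until it is not strongly aligned with any gradient in the batch. This preserves the mean and does not increase the covariance. It attains the optimal exponent. See Section 3.1.

**The batch size decides which mechanism is best.** The ratio of the optimal factor to $e^{1/\sigma^2}-1$ passes from $0$ to $1$ as $\sqrt{2\log B}-1/\sigma$ passes from $-\infty$ to $+\infty$. See Section 4.

Section 2 defines the problem. Section 3 gives the algorithm and the hard instances, and Section 4 states the matching bounds. Section 5 discusses their scope. Proofs are in the appendices.

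### 1.1 Related Work

Much of the work following [7] keeps the Gaussian mechanism and changes the accounting or the sampler. Numerical accountants show that (1) can understate the privacy loss at finite $T$ [15]. Random allocation has the same limiting constant as Poisson sampling [13, 20], and Dong and Özgür [9] optimize over sampling schemes. Feldman, McMillan, and Talwar [14], building on work of Feldman and Shenfeld, use the one-step $\chi^2$ divergence to compare noise distributions that mask batch sizes.

Sharp optimality results are known for noise that is independent of the data. Dong, Su, and Zhang [11] and Wei, Bienstock, and Polychroniadou [22] prove forms of high-dimensional optimality of the Gaussian among additive mechanisms. In one dimension, other additive noise can be better under composition [2]. The closest work on data-dependent noise is that of Nikolov and Tang [18]. They prove approximate optimality of Gaussian noise among unbiased mechanisms by means of the Hammersley–Chapman–Robbins inequality. In our problem that inequality gives the bound $1/\sigma^2$ mentioned above.

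Several of our ingredients have precedents. Mixing a spherical law with its restriction to a data-dependent set is the idea behind the local randomizer PrivUnit [4], whose optimality proof also averages over rotations [3]. Gaussians truncated to a fixed set are studied in [16]. Correlating an output with random inputs is the fingerprinting method [8, 12], which Steinke and Ullman [19] combine with group privacy. Iterated Hölder inequalities give group privacy for Rényi divergences [17]. Our lower bound alternates such a step with the integration of one coordinate, along a chain of distinct gradients. This is what produces the sharp constant.

## 2 Preliminaries

Throughout, $a=1/\sigma$, and $\varphi,\Phi$ are the standard normal density and distribution function. The letter $C$ and the constants in $O(\cdot)$ are absolute.

### 2.1 Trade-off Functions and Gradient Mechanisms

For distributions $P$ and $Q$, the trade-off function $\mathcal T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. Trade-off functions are exactly the convex, continuous, nonincreasing maps $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$ [10]. The curve that defines $\mu$-GDP is $G_\mu=\mathcal T(\mathcal N(0,1),\mathcal N(\mu,1))$. We set

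$$\chi^2(f)=\int_0^1f'(x)^2\,dx-1$$

if $f(0)=1$, and $\chi^2(f)=\infty$ otherwise.

We normalize the clipping bound to one. A *batch* $b$ is a finite multiset of vectors in the unit ball of $\mathbb R^d$. Its size is $|b|$, its sum is $s(b)$, and $b+v$ is the batch with one more vector $v$. A *mechanism* $M$ is a Markov kernel from batches to $\mathbb R^d$.

**Definition 2.1.** A mechanism $M$ is *$(\sigma,B)$-accurate* if

$$\mathbb E M(b)=s(b)\quad\text{and}\quad\operatorname{Cov}M(b)\preceq\sigma^2I\qquad\text{whenever }|b|\le B.$$

It is *$f$-private* if $\mathcal T(M(b),M(b+v))\ge f$ for every batch $b$, of any size, and every $\|v\|\le1$.

Every $f$-DP mechanism is $f$-private. The Gaussian mechanism $s(b)+\mathcal N(0,\sigma^2I)$ is $(\sigma,B)$-accurate for all $B$. It is $G_a$-private, and $\chi^2(G_a)=e^{a^2}-1$.

### 2.2 Subsampling and Composition

Let $\mathcal A$ be the algorithm that, at each of $T$ steps, takes a Poisson sample with probability $p$, applies $M$ to its clipped gradients, and passes the result to SGD or Adam. Any normalizing factor is a public constant. (Dividing by the realized batch size needs a different analysis [21].)

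Write $f_p(\alpha)=pf(\alpha)+(1-p)(1-\alpha)$, and let $\otimes$ be the operation on trade-off functions induced by product distributions. If $M$ is $f$-private and $S'=S\cup\{x\}$, then

$$\mathcal T(\mathcal A(S),\mathcal A(S'))\ge f_p^{\otimes T}.\tag{2}$$

This follows from Lemma A.2 and Theorem 4 of [7], which use only the ordering of neighbors in Definition 2.1. The opposite ordering of $S,S'$ is bounded by the inverse of $f_p^{\otimes T}$.

The next statement is Theorem 6 of [7] without its regularity assumptions.

**Proposition 2.2.** If $T\to\infty$ and $p\sqrt T\to\nu\in(0,\infty)$, then $f_p^{\otimes T}\to G_\mu$ on $(0,1]$, where $\mu=\nu\sqrt{\chi^2(f)}$ and $G_\infty=0$.

For finite $\mu$ the curve $G_\mu$ is its own inverse, so $\mathcal A$ is asymptotically $\mu$-GDP under both addition and removal. The best dimension-free replacement for the factor in (1) is thus

$$\chi_\star^2(\sigma,B)=\sup_{d}\ \inf\big\{\chi^2(f):\text{some }(\sigma,B)\text{-accurate mechanism on }\mathbb R^d\text{ is }f\text{-private}\big\}.$$

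The infimum is nondecreasing in $d$, since one can restrict the inputs to a subspace and project the output onto it. Hence the supremum is also the limit as $d\to\infty$.

## 3 An Algorithm and Its Privacy Analysis

### 3.1 The Redraw Mechanism

Suppose that $a\ge t+1$, where $t=\sqrt{2\log(2B)}$. Define

$$\Delta=\frac{(a-t)^2}{4(1-2^{-B})},\qquad \eta_k=e^{-\Delta(1-2^{-k})},\qquad \zeta=\frac{\sigma^4}{4B^2},\qquad c=\sqrt{a^2+1}.$$

> **Algorithm 1** (`Redraw`). **Input:** a batch $b$.
>
> 1. If $|b|>B$, output $0$. Otherwise output $0$ with probability $\zeta$, and continue with probability $1-\zeta$.
> 2. Draw $Z\sim\mathcal N(0,I)$.
> 3. With probability $\eta_{|b|}$, keep $Z$. Otherwise redraw it until $|\langle Z,u\rangle|\le t$ for every $u\in b$.
> 4. Output $\big(s(b)+Z/c\big)/(1-\zeta)$.

The expected number of draws is at most two, and no further gradients are computed. Step 1 serves only to keep oversized batches private.

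**Theorem 1 (Upper bound).** In every dimension, `Redraw` is $(\sigma,B)$-accurate and $f$-private for a trade-off function with

$$1+\chi^2(f)\le C(1+\Delta)\,e^{1/\sigma^2-\Delta}.$$

The idea is as follows. The Gaussian divergence $e^{a^2}$ comes mostly from the rare event that the standardized noise has inner product near $a$ with the added gradient. Excluding inner products above $t$ saves a factor $e^{-(a-t)^2/2}$. The neighboring batch also excludes some outputs, however, so unrestricted noise must be kept with some probability $\eta$. The total is then about

$$\eta\, e^{a^2}+\eta^{-1}e^{a^2-(a-t)^2/2}.$$

Balancing the two terms gives $\eta\approx e^{-(a-t)^2/4}$. Appendix B.1 contains the proof.

### 3.2 Comparisons with All Other Mechanisms

Our first lower bound holds at every noise scale. Let

$$\kappa_m=1-\frac1{4(1-2^{-m})}.$$

The sequence begins $\frac12,\frac23,\frac57$ and increases to $\frac34$.

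**Theorem 2 (Lower bound).** Let $\sigma>0$, $1\le m\le B$, and $d>m$. If a $(\sigma,B)$-accurate mechanism on $\mathbb R^d$ is $f$-private, then

$$\log\big(1+\chi^2(f)\big)\ge\kappa_m\,\frac{d-m}{d\sigma^2+m^2}.$$

In particular, $\chi_\star^2(\sigma,B)\ge e^{\kappa_B/\sigma^2}-1$.

For example, the last MNIST configuration in Table 1 of [7] has $\sigma=0.5$ and $\mu=4.78$. With $B\ge256$ and $d\to\infty$, no equally accurate mechanism brings $p\sqrt{T\chi^2(f)}$ below $2.85$. The classical bound gives about $1.31$.

The hard batch is a randomly rotated chain of unit vectors $u_1,\dots,u_m$. From $u_2$ onward, consecutive vectors meet at $60^\circ$. We remove them one at a time. Each removal costs one use of the privacy guarantee and exposes a direction in which the output is spherically symmetric. Identical vectors, as in the usual group privacy argument, yield at most the exponent $2/3$ in this calculation. For large $B$ we fill the batch with many independently rotated chains. Every possible noise vector is then aligned with some of them.

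**Remark.** Theorem 2 also gives an attack by an adversary who sees each step's output and is told the rest of each batch. Its proof uses only pairwise divergences. Thus, for any $K$ below its lower bound on $\chi^2(f)$, some pair $(b,b+v)$ with $|b|<m$ has divergence above $K$. Take linear losses and a dataset with $\lfloor1/p\rfloor$ copies of each element of $b$. In the limit, the rest of the batch equals $b$ in at least an $e^{-m}$ fraction of the steps. By Proposition 2.2, these steps alone give $\mu^2\ge\nu^2e^{-m}K$ for the individual with gradient $v$.

## 4 Results

### 4.1 The Privacy Perspective

We first fix the noise scale and ask for the best privacy. The two constructions of Section 3 match for all batch sizes.

**Theorem 3 (The optimal exponent).** For all $\sigma\le1/2$ and all $B\ge1$,

$$\left|\,\log\big(1+\chi_\star^2(\sigma,B)\big)-\frac1{\sigma^2}+\frac{\big(1/\sigma-\sqrt{2\log B}\big)_+^2}{4(1-2^{-B})}\,\right|\le\frac{C\sqrt{\log(1/\sigma)}}{\sigma}.$$

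On either side of the transition we can also compare the factors themselves.

**Theorem 4 (Sharp threshold).** Along any sequence of pairs $(\sigma,B)$ with $\sigma$ bounded above,

$$\frac{\chi_\star^2(\sigma,B)}{e^{1/\sigma^2}-1}\longrightarrow\begin{cases}1&\text{if }\sqrt{2\log B}-1/\sigma\to+\infty,\\[2pt]0&\text{if }\sqrt{2\log B}-1/\sigma\to-\infty.\end{cases}$$

The first case includes every fixed $\sigma$ with $B\to\infty$. There, (1) is optimal including its leading constant. In the second case, `Redraw` improves $\mu$ by an unbounded factor. The lower bounds hold as soon as $d\ge\sigma^{-10}$ in Theorem 3 and $d\ge(2\log B)^5$ in Theorem 4.

### 4.2 The Noise Perspective

As in [7], a gain in privacy can be exchanged for less noise. Let

$$\tilde\sigma=\inf\big\{\sigma':\chi_\star^2(\sigma',B)\le e^{1/\sigma^2}-1\big\}$$

be the least noise scale that matches the limiting privacy of the Gaussian mechanism at scale $\sigma$.

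**Corollary 4.1.** For all $\sigma$ and $B$, we have $\tilde\sigma^2\ge\kappa_B\sigma^2$. If $\sigma\to0$, $B\to\infty$, and $\sigma\sqrt{2\log B}\to x\in[0,\infty]$, then

$$\frac{\tilde\sigma}{\sigma}\longrightarrow\begin{cases}\dfrac{3}{2\sqrt{3+x^2}-x}&\text{if }x\le1,\\[6pt]1&\text{if }x\ge1.\end{cases}$$

At $x=0$ the ratio is $\sqrt3/2$, so exactly one quarter of the variance can be saved.

## 5 Discussion

We have found the best exponent that any unbiased mechanism of bounded covariance can contribute to the privacy formula of [7]. The exponential dependence on $1/\sigma^2$ is unavoidable. Its coefficient can be improved precisely when the batch is exponentially smaller than $e^{1/(2\sigma^2)}$.

We do not claim a practical gain from `Redraw`. For $B=256$ the threshold lies near $\sigma=0.3$, below all the noise scales used in the experiments of [7], and our constants are not optimized. Our comparisons also share the limit $T\to\infty$ with that paper, although (2) holds at every $T$.

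The lower bounds concern guarantees that hold for every batch and are then amplified and composed. They do not cover analyses that use the sampling randomness of other individuals, or mechanisms that carry hidden state between steps. Finally, Theorem 2 needs only the trace bound $\operatorname{tr}\operatorname{Cov}M(b)\le d\sigma^2$, whereas the large-batch bounds use the full covariance bound to pass to a subspace. We leave open the optimal exponent under a trace bound when both $B$ and $d$ are exponential in $1/\sigma^2$.

## A Omitted Details in Section 2

*Proof of Proposition 2.2.* This is the standard argument for local asymptotic normality. Suppose first that $\chi^2(f)<\infty$, and put $h=-f'-1$. Then $\int_0^1h=0$ and $\int_0^1h^2=\chi^2(f)$. The function $f_p$ is the trade-off function of the uniform law on $[0,1]$ against the density $1+ph$.

Let $X_1,X_2,\dots$ be independent and uniform. Since $h$ is square integrable, $\max_{i\le T}p|h(X_i)|\to0$ in probability. Hence

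$$\sum_{i\le T}\log(1+ph(X_i))=p\sum_{i\le T}h(X_i)-\frac{1+o_P(1)}2\,p^2\sum_{i\le T}h(X_i)^2\ \Rightarrow\ \mathcal N(-\mu^2/2,\mu^2).$$

By Le Cam's third lemma, the limit under the alternative is $\mathcal N(\mu^2/2,\mu^2)$. The Neyman–Pearson lemma gives the claim. (If $\mu=0$, then $h=0$ and the claim is immediate.)

If $\chi^2(f)=\infty$, apply the finite case to $\max\{f(\alpha),1-K\alpha\}\ge f(\alpha)$ with $K\ge1$. Its divergence is finite and tends to infinity with $K$. ∎

The lower bounds use privacy only through the following inequality.

**Lemma A.1.** If $\mathcal T(P,Q)\ge f$ and $\rho=\log(1+\chi^2(f))<\infty$, then every measurable $g\ge0$ satisfies $(\mathbb E_Qg)^2\le e^\rho\,\mathbb E_Pg^2$.

*Proof.* Let $g^*$ be the decreasing rearrangement of $g$ under $P$. Then

$$\mathbb E_Qg=\int_0^\infty Q(g>y)\,dy\le\int_0^\infty\big[1-f(P(g>y))\big]dy=\int_0^1g^*(x)\,|f'(x)|\,dx.$$

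Now apply the Cauchy–Schwarz inequality. ∎

## B Omitted Details in Section 3

### B.1 Proof of Theorem 1

Let $X\sim\mathcal N(0,I)$ and $K_b=\{z:|\langle z,u\rangle|\le t\text{ for all }u\in b\}$. For $|b|\le B$, the union bound gives

$$\mathbb P(X\notin K_b)\le Be^{-t^2/2}=1/2.\tag{3}$$

The assumption $a\ge t+1$ implies $\sigma<1$ and $\zeta\le1/4$.

**Accuracy.** The set $K_b$ is symmetric and convex. So $X$ conditioned on $K_b$ has mean zero, and its covariance is at most $I$ by the Brascamp–Lieb variance inequality [6]. The same is true of the mixture $Z$. The output therefore has mean $s(b)$ and covariance

$$\frac{c^{-2}\operatorname{Cov}Z+\zeta\,s(b)s(b)^\top}{1-\zeta}\preceq\frac{c^{-2}+\zeta B^2}{1-\zeta}\,I\preceq\sigma^2I.$$

The last step holds because $\sigma^2-c^{-2}=\sigma^4/(1+\sigma^2)\ge\sigma^4/2\ge\zeta(B^2+\sigma^2)$.

**Two power functions.** Put $\ell=ct+c^2/2$ and

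$$g(\beta)=1-G_c(\beta),\qquad\bar g(\beta)=\min\{g(\beta),e^\ell\beta\}.$$

Extend both by the value $1$ for $\beta>1$. They are concave and nondecreasing, and they vanish at $0$. The moments of the Gaussian likelihood ratio give $\int(g')^q=e^{q(q-1)c^2/2}$ for $q\ge1$.

Since $\bar g\le g$, with equality at $0$ and $1$, the function $\bar g'$ is majorized by $g'$. Hence $\int(\bar g')^q\le\int(g')^q$. Also $\bar g'\le e^\ell$. Taking $q=1+t/c\in[1,2]$, we obtain

$$\int(g')^2=e^{c^2},\qquad\int(\bar g')^2\le e^{(2-q)\ell+q(q-1)c^2/2}=e^{c^2-(c-t)^2/2}.\tag{4}$$

**The power of a test.** Let $\phi$ be a test with $\mathbb E\phi(M(b))\le\alpha$. The output $M(b)$ equals $0$ with probability at least $\zeta$, so $\phi(0)\le\min\{\alpha/\zeta,1\}$. If $|b|\ge B$, the power against $M(b+v)$ is $\phi(0)$.

Suppose now that $k=|b|<B$. Set

$$\psi(z)=\phi\Big(\frac{s(b)+z/c}{1-\zeta}\Big),\qquad\beta=\mathbb E\psi(X).$$

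On input $b$, unrestricted noise is used with probability $(1-\zeta)\eta_k$. Thus $\beta\le2\alpha/\eta_k$. On input $b+v$, inequality (3) shows that the power is at most

$$\phi(0)+\eta_{k+1}\,\mathbb E\psi(X+cv)+2\,\mathbb E\big[\psi(X+cv)\mathbf 1\{\langle X,v\rangle\le t\}\big].$$

Both expectations are at most $g(\beta)$, since $\|cv\|\le c$. At the point $z+cv$, the density ratio of $X+cv$ to $X$ is $\exp(c\langle z,v\rangle+c^2\|v\|^2/2)$. This is at most $e^\ell$ when $\langle z,v\rangle\le t$, so the second expectation is also at most $e^\ell\beta$. The power is therefore at most

$$\min\{\alpha/\zeta,1\}+\eta_{k+1}\,g(2\alpha/\eta_k)+2\,\bar g(2\alpha/\eta_{B-1}).$$

**One curve for all batches.** Let $k_0=\lceil\log_2(1+\Delta)\rceil$. For $k\ge k_0$ we have $\eta_{k+1}\le\eta_{k_0+1}$ and $\eta_k\ge\eta_{k_0}/e$. Concavity gives $g(e\beta)\le e\,g(\beta)$. In all cases, then, the power is at most

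$$H(\alpha)=\min\{\alpha/\zeta,1\}+2\,\bar g(2\alpha/\eta_{B-1})+e\sum_{k=0}^{k_0}\eta_{k+1}\,g(2\alpha/\eta_k).$$

This function is continuous, concave, and nondecreasing, with $H(0)=0$ and $H(\alpha)\ge\alpha$. Hence $f=(1-H)_+$ is a trade-off function with $f(0)=1$, and `Redraw` is $f$-private.

The choice of $\eta_k$ gives the two identities

$$\eta_{k+1}^2/\eta_k=e^{-\Delta},\qquad e^{-(a-t)^2/2}/\eta_{B-1}=e^{-\Delta}.$$

Combining them with (4), the inequality $c\ge a$, and the triangle inequality in $L^2$ yields

$$\|f'\|_2\le\zeta^{-1/2}+\sqrt2\,\big(2+e(k_0+1)\big)\,e^{(a^2+1-\Delta)/2}.$$

Finally, $1/\zeta=a^4e^{t^2}$, and $\Delta\le(a-t)^2/2$ gives

$$a^2-\Delta-t^2\ge(a-t)(a+3t)/2\ge a/2.$$

So $1/\zeta\le Ce^{a^2-\Delta}$. Since $(k_0+1)^2\le C(1+\Delta)$, the theorem follows. ∎

### B.2 Chains of Gradients

Let $M$ be $f$-private on $\mathbb R^d$, with $\rho=\log(1+\chi^2(f))<\infty$. Fix $m<d$ and numbers $\tau_1\ge\dots\ge\tau_m>0$, and put $\tau_{m+1}=0$. With $e_1,\dots,e_d$ the standard basis, define

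$$\theta_k=\sqrt{\tau_k^2-\tau_{k+1}^2},\qquad\theta=\sum_{k=1}^m\theta_ke_k,\qquad u_k=\frac1{\tau_k}\sum_{j=k}^m\theta_je_j.$$

Each $u_k$ is a unit vector. Moreover, $\theta=\tau_1u_1$ and $\langle\theta,u_k\rangle=\tau_k$. Let $b_k=\{u_k,\dots,u_m\}$ and $b_{m+1}=\emptyset$, and set

$$A=\langle\theta,s(b_1)\rangle=\sum_{k=1}^m\tau_k,\qquad V=\sum_{k=1}^m2^k\theta_k^2=2\tau_1^2+\sum_{k=2}^m2^{k-1}\tau_k^2.$$

**Lemma B.1.** Let $b_0$ be any random batch, and let $U$ be an independent Haar orthogonal matrix. Put $Y=U^\top\big(M(b_0+Ub_1)-s(b_0)\big)$. For every measurable $w:[0,\infty)\to\mathbb R$,

$$\mathbb E\exp\Big(w(\|Y\|)\langle\theta,Y\rangle-\frac{V\,w(\|Y\|)^2\,\|Y\|^2}{2(d-m)}\Big)\le e^{(1-2^{-m})\rho}.$$

*Proof.* For $1\le k\le m+1$, define $Y^{(k)}=U^\top(M(b_0+Ub_k)-s(b_0))$ and

$$F_k(y)=\sum_{j=k}^m\Big(w\,\theta_jy_j-\frac{2^j\theta_j^2w^2\|y\|^2}{2(d-m)}\Big),\qquad E_k=\mathbb E\exp\big(2^{k-1}F_k(Y^{(k)})\big),$$

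where $w$ abbreviates $w(\|y\|)$. Then $E_{m+1}=1$, and we must bound $E_1$.

The batches defining $Y^{(k)}$ and $Y^{(k+1)}$ differ by one vector. Apply Lemma A.1 conditionally on $(b_0,U)$, and then Jensen's inequality. This gives

$$E_k^2\le e^\rho\,\mathbb E\exp\big(2^kF_k(Y^{(k+1)})\big).\tag{5}$$

Suppose that an orthogonal matrix $R$ fixes $e_{k+1},\dots,e_m$. Then $URb_{k+1}=Ub_{k+1}$, and $UR$ is again Haar. So $R^\top Y^{(k+1)}$ has the same law as $Y^{(k+1)}$.

Condition on $\|Y^{(k+1)}\|$ and on coordinates $k+1,\dots,m$. The other $d-m+k$ coordinates are then uniform on a sphere of radius at most $\|Y^{(k+1)}\|$. A coordinate $\xi$ of a uniform point on the sphere of radius $r$ in $\mathbb R^n$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2r^2/(2n)}$, because its even moments are at most those of $\mathcal N(0,r^2/n)$. The conditional expectation of $\exp(2^kw\theta_kY^{(k+1)}_k)$ is therefore at most

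$$\exp\Big(\frac{4^k\theta_k^2w^2\|Y^{(k+1)}\|^2}{2(d-m)}\Big).$$

This cancels the quadratic term with $j=k$ in $2^kF_k$. Hence (5) gives $E_k^2\le e^\rho E_{k+1}$. Downward induction yields $\log E_1\le(2^{-1}+\dots+2^{-m})\rho$. ∎

### B.3 Proof of Theorem 2

We may assume $\rho<\infty$. Apply Lemma B.1 with $b_0=\emptyset$ and $w=1$. Accuracy gives

$$\mathbb E\langle\theta,Y\rangle=A,\qquad\mathbb E\|Y\|^2\le d\sigma^2+m^2.$$

Put $\lambda=(d-m)/(d\sigma^2+m^2)$. By Jensen's inequality,

$$(1-2^{-m})\rho\ge A-\frac V{2\lambda}.$$

Choose $\tau_1=\lambda/2$ and $\tau_k=2^{1-k}\lambda$ for $2\le k\le m$. The right side becomes

$$\lambda\Big(\frac14+\sum_{k=2}^m2^{-k}\Big)=\lambda\Big(\frac34-2^{-m}\Big)=(1-2^{-m})\,\kappa_m\lambda.$$

This is the first claim. For the second, take $m=B$ and let $d\to\infty$. ∎

## C Omitted Details in Section 4

### C.1 Many Chains in One Batch

In this subsection, $L$ exceeds a sufficiently large absolute constant, and

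$$1\le t\le L,\qquad d=\lceil L^{10}\rceil,\qquad N=\lceil L^{16}e^{t^2/2}\rceil.$$

Here $t$ is a free parameter.

We use the Vapnik–Chervonenkis relative deviation inequality [5, Theorem 5.1], together with Sauer's lemma for half-spaces. Let $P_N$ be the empirical measure of $N$ independent draws from a law $P$ on $\mathbb R^d$. With probability at least $1-\delta$, every half-space $D$ satisfies

$$P(D)-P_N(D)\le2\sqrt{P(D)\,\frac{(d+1)\log(2N+1)+\log(4/\delta)}N}.\tag{6}$$

**Lemma C.1.** Let $\xi_1,\dots,\xi_N$ be independent and uniform on the unit sphere of $\mathbb R^d$. With probability at least $1-1/L$, every unit vector $z$ and every $y\in[-t,t]$ satisfy

$$\frac1N\#\{i:\sqrt d\,\langle\xi_i,z\rangle\ge y\}\ge\Big(1-\frac2L\Big)\int_y^t\varphi(x)\,dx.$$

*Proof.* The variable $\sqrt d\langle\xi_1,z\rangle$ has density

$$\big(1+O(1/d)\big)(2\pi)^{-1/2}(1-x^2/d)^{(d-3)/2}.$$

On $[-2L,2L]$ this is at least $(1-1/L)\varphi(x)$, since $x^4/d=O(L^{-6})$. So each half-space $D$ in the statement has $P(D)\ge(1-1/L)\int_y^t\varphi$. Integration over $[t,t+1/L]$ also gives $P(D)\ge e^{-t^2/2}/(CL)$, and thus $NP(D)\ge L^{15}/C$.

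Take $\delta=1/L$ in (6). The numerator there is $O(L^{12})$. Therefore $1-P_N(D)/P(D)\le CL^{-3/2}\le1/L$. ∎

**Proposition C.2.** Take a chain as in Appendix B.2 with $m\le L$, $\tau_1\le L$, and $A\le2L$. Suppose that $a\le L$ and $mN\le B$. If a $(\sigma,B)$-accurate mechanism in dimension at least $d$ is $f$-private, then $\rho=\log(1+\chi^2(f))$ satisfies

$$(1-2^{-m})\rho\ge aA-\frac V2+\log\int_{-t}^te^{\tau_1x}\varphi(x)\,dx-O(1/L).$$

*Proof.* By projection, we may assume that the dimension is $d$. Let $U_1,\dots,U_N$ be independent Haar matrices, and set

$$b=U_1b_1+\dots+U_Nb_1,\qquad Z=M(b)-s(b),\qquad Y_i=U_i^\top Z+s(b_1).$$

Each $Y_i$ has the form required in Lemma B.1, with the other $N-1$ chains as $b_0$. Use $w(r)=\sqrt{d-m}/r$ for $r>0$ and $w(0)=0$, and average over $i$:

$$e^{(1-2^{-m})\rho+V/2}\ge\mathbb E\,\frac1N\sum_{i:Y_i\ne0}\exp\Big(\sqrt{d-m}\,\frac{\langle\theta,Y_i\rangle}{\|Y_i\|}\Big).\tag{7}$$

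Write $Z=\|Z\|z$ with $z$ a unit vector. Put $W_i=\sqrt d\langle U_iu_1,z\rangle$ and $\bar W_i=\min\{W_i,t\}$. Consider an index with $W_i\ge-t$, so that $|\bar W_i|\le t$. The norms $\|Y_i\|$ and $\|Z\|$ differ by at most $m$, and $\tau_1\le A$. Hence

$$\langle\theta,Y_i\rangle\ge A+\frac{\tau_1\bar W_i\|Z\|}{\sqrt d}\ge A'+\frac{\tau_1\bar W_i\|Y_i\|}{\sqrt d},\qquad A'=A\Big(1-\frac{mt}{\sqrt d}\Big)>0.$$

This inequality rules out $Y_i=0$. Dividing by $\|Y_i\|$ gives

$$\sqrt{d-m}\,\frac{\langle\theta,Y_i\rangle}{\|Y_i\|}\ge\frac{\sqrt{d-m}\,A'}{\|Z\|+m}+\tau_1\bar W_i-O(1/L).\tag{8}$$

Let $\mathcal G$ be the event of Lemma C.1 for the vectors $\xi_i=U_iu_1$. It depends only on the matrices. Its conclusion holds for all unit vectors, and so for our $z$. We have the identity

$$e^{\tau_1\min\{x,t\}}\mathbf 1\{x\ge-t\}=e^{-\tau_1t}\mathbf 1\{x\ge-t\}+\int_{-t}^t\tau_1e^{\tau_1y}\mathbf 1\{x\ge y\}\,dy.$$

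On $\mathcal G$, it follows that

$$\frac1N\sum_{i:W_i\ge-t}e^{\tau_1\bar W_i}\ge\Big(1-\frac2L\Big)\int_{-t}^te^{\tau_1x}\varphi(x)\,dx.\tag{9}$$

Given the matrices, accuracy implies $\mathbb E\|Z\|\le\sigma\sqrt d$. For $K>0$, the map $r\mapsto e^{K/(r+m)}$ is convex and decreasing. Jensen's inequality therefore gives

$$\log\mathbb E\Big[\exp\Big(\frac{\sqrt{d-m}\,A'}{\|Z\|+m}\Big)\,\Big|\,U_1,\dots,U_N\Big]\ge\frac{\sqrt{d-m}\,A'}{\sigma\sqrt d+m}\ge aA\big(1-O(L^{-3})\big).\tag{10}$$

Here we used that $mt/\sqrt d$, $ma/\sqrt d$, and $m/d$ are all at most $L^{-3}$. Insert (8)–(10) into (7), and use $aA\le2L^2$ and $\mathbb P(\mathcal G)\ge1-1/L$. ∎

### C.2 Proof of Theorem 3

Write $t_B=\sqrt{2\log B}$ and

$$\Delta_m(x)=\frac{(a-x)_+^2}{4(1-2^{-m})}.$$

Each $\Delta_m$ is $a$-Lipschitz on $[0,\infty)$. The claim is that $\log(1+\chi_\star^2)=a^2-\Delta_B(t_B)+O(a\sqrt{\log a})$. Since $0\le\log(1+\chi_\star^2)\le a^2$, we may assume that $a$ exceeds a large constant.

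**Upper bound.** Let $t=\sqrt{2\log(2B)}=t_B+O(1)$. If $a\ge t+1$, apply Theorem 1. Otherwise $\Delta_B(t)\le1/2$, and we use the Gaussian mechanism. In both cases $\log(1+\chi_\star^2)\le a^2-\Delta_B(t_B)+O(a)$.

**Lower bound.** Take $L=a$, $d=\lceil a^{10}\rceil$, and $m=\min\{B,\lfloor a\rfloor\}$. Then $\Delta_m=\Delta_B+O(1)$ uniformly on $[0,\infty)$.

If $B<a^{19}$, Theorem 2 gives $\rho\ge a^2-\Delta_m(0)-O(1)$. This suffices, because $t_B=O(\sqrt{\log a})$.

If $B\ge a^{19}$, set

$$t=\min\Big\{a,\sqrt{2\log(B/a^{18})}\Big\},\qquad\tau_1=\frac{a+t}2,\qquad\tau_k=2^{1-k}a\quad(2\le k\le m).$$

Then $1\le t\le a$, the $\tau_k$ decrease, $\tau_1\le a$, and $A\le2a$. Also $mN\le2a^{17}e^{t^2/2}\le B$. So Proposition C.2 applies. Restricting its integral to $[t-1/a,t]$ shows that the integral is at least $e^{\tau_1t-t^2/2}/(Ca)$. Therefore

$$\begin{aligned}(1-2^{-m})\rho&\ge\big[(a+t)\tau_1-\tau_1^2\big]+\sum_{k=2}^m\big[a\tau_k-2^{k-2}\tau_k^2\big]-\frac{t^2}2-O(\log a)\\&=\frac{(a+t)^2}4+\Big(\frac12-2^{-m}\Big)a^2-\frac{t^2}2-O(\log a)\\&=(1-2^{-m})a^2-\frac{(a-t)^2}4-O(\log a).\end{aligned}$$

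That is, $\rho\ge a^2-\Delta_m(t)-O(\log a)$. Since $|t-\min\{a,t_B\}|\le6\sqrt{\log a}$, the proof is complete. ∎

### C.3 Proofs of Theorem 4 and Corollary 4.1

*Proof of Theorem 4.* Suppose that $t_B-a\to-\infty$. Then Theorem 1 eventually applies, with $a\to\infty$ and $\Delta\to\infty$. The ratio is $O((1+\Delta)e^{-\Delta})$, which tends to zero.

Suppose that $t_B-a\to+\infty$. Take $L=t_B$, $t=L-1$, $m=1$, and $\tau_1=a$. Eventually $a\le L$ and

$$N=\lceil L^{16}e^{-L+1/2}B\rceil\le B.$$

Here $aA=V/2=a^2$, so Proposition C.2 gives

$$\frac\rho2\ge\frac{a^2}2+\log\big(\Phi(t-a)-\Phi(-t-a)\big)-O(1/L)=\frac{a^2}2-o(1).$$

Thus $(1-o(1))e^{a^2}\le1+\chi_\star^2\le e^{a^2}$. Because $a$ is bounded away from zero, the ratio tends to one. ∎

*Proof of Corollary 4.1.* The first claim follows from Theorem 2. For the second, fix $y>0$. By Theorem 3,

$$\sigma^2\log\big(1+\chi_\star^2(\sigma/y,B)\big)\longrightarrow y^2-\tfrac14(y-x)_+^2.$$

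The limit is strictly increasing in $y$, and $\chi_\star^2$ is nonincreasing in the noise scale. Hence $\sigma/\tilde\sigma$ converges to the value of $y$ at which the limit equals $1$. This value is $(2\sqrt{3+x^2}-x)/3$ for $x\le1$, and it is $1$ for $x\ge1$. ∎
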